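# Robust Submodular Maximization over Minimum Cuts and All Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Totally unimodular systems are the standard class of constraints under which linear objectives can be optimized exactly. We show that a monotone submodular function can be maximized over the 0/1 solutions of every such system within a polylogarithmic factor, in randomized quasi-polynomial time. The main obstacle is the cut-like part of the class. For this part we give a polynomial-time $O(\log^4 n)$-approximation, which applies to minimum $s$-$t$ cuts, stable matchings and antichains of a partial order. To our knowledge, the best earlier guarantee for these problems was $\tilde O(\sqrt n)$. A factor of $\log^{1-\epsilon} n$ is unavoidable under a standard assumption. Both algorithms give bi-criteria guarantees for maximizing the minimum of any number of submodular functions.

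## 1. Introduction

For a set function $g$ on a finite set $V$, write $g(A\mid B)=g(A\cup B)-g(B)$. The function is *monotone submodular* if $g(A\mid B)\ge g(A\mid B')\ge 0$ whenever $B\subseteq B'$. Given such functions and a feasible family $\mathcal C\subseteq 2^V$, we consider

$$\text{SubMax: }\max_{X\in\mathcal C} g(X),\qquad\qquad \text{Robust-SubMax: }\max_{X\in\mathcal C}\ \min_{i=1:k} g_i(X).$$

Iyer (2019) proposed a common framework for robust submodular minimization and maximization under combinatorial constraints, among them cuts, paths and matchings. His minimization results cover these graph constraints. On the maximization side, his results and those he surveys concern matroids and budgets. This leaves open whether maximization is tractable over the same range of structures, and over cuts in particular.

We answer this question for every family $\mathcal C=\{X: A1_X\le b\}$ with $A$ totally unimodular (TU) and $b$ integral. This class includes paths in acyclic digraphs, flows, bipartite perfect matchings and minimum cuts.

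The usual method of rounding the multilinear relaxation fails here. Join $\sqrt n$ bundles of $\sqrt n$ parallel edges in series, and let $g$ count the bundles that a set meets. Every minimum cut has value 1, but the multilinear extension has value $\Omega(\sqrt n)$ at their average.

### 1.1 Motivating Applications

**Choosing among minimum cuts:** A network can have exponentially many cheapest cuts. Placing sensors on the one that best observes several kinds of traffic is an instance of Robust-SubMax.

**Diverse stable matchings:** A clearinghouse may want the stable matching that best covers several lists of skills, regions or groups.

**Summarization over a taxonomy:** In summarization with multiple queries, one may require that no selected concept subsume another. The feasible summaries are then antichains.

### 1.2 Related Work

**Robust maximization:** Krause et al. (2008) showed that Robust-SubMax has no single-criterion approximation under a cardinality constraint unless P = NP, and gave a bi-criteria algorithm. Anari et al. (2019) treated matroids, returning a union of few feasible sets.

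**Paths and matchings:** Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation for submodular orienteering. Rohwedder and Zenklusen (2026) developed an LP-based round-or-cut approach to it. Chekuri et al. (2026) reduced bipartite perfect matchings and common matroid bases to orienteering, and a recent preprint (arXiv:2612.31745) attains the logarithmic ratio in polynomial time. These methods build solutions from walks, and they do not address cuts.

**Cuts and antichains:** Chekuri and Quanrud (2023) handle independent sets in graphs of bounded inductive independence. Comparability graphs do not have this property. For antichains, minimum cuts and general TU systems, the best bound we know is $O(\sqrt n\log n)$, from the ellipsoidal approximation of Goemans et al. (2009).

**Techniques:** Rounding on trees goes back to Garg, Konjevod and Ravi (2000). Lemma 3 is a multilevel version of a bound of Calinescu et al. (2007), and its accounting by levels follows recursive greedy. Lemma 7 uses the exponential shifts of Miller, Peng and Xu (2013), applied to reachability sets in the spirit of Cohen (1997).

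### 1.3 Our Contributions

- **Antichains and cuts.** We give a polynomial-time $O(\log^4 n)$-approximation (Theorem 5) and a nearly logarithmic hardness bound (Theorem 6). The key step is a random decomposition of an arbitrary partial order into an AND/OR tree (Lemma 7).
- **All TU constraints.** We give a polylogarithmic approximation in quasi-polynomial time (Theorem 8).
- **Robust-SubMax.** We obtain bi-criteria guarantees for all these constraints (Theorem 12).

| Constraint | Hardness | Earlier bound | This paper | Time |
|---|---|---|---|---|
| Antichains, minimum cuts | $\log^{1-\epsilon}n$ | $\tilde O(\sqrt n)$ | $O(\log^4 n)$ | polynomial |
| Stable matchings | not studied here | $\tilde O(\sqrt n)$ | $O(\log^4 n)$ | polynomial |
| Any TU system | $\log^{1-\epsilon}n$ | $\tilde O(\sqrt n)$ | $\log^{O(1)} n$ | $n^{O(\log^2 n)}$ |

*Table 1: Approximation factors and hardness for SubMax.*

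## 2. Preliminaries

Functions are monotone submodular, vanish on $\emptyset$, and are given by value oracles. An $\alpha$-approximation returns a feasible set of expected value at least $\mathrm{OPT}/\alpha$. Repetition then gives value $\mathrm{OPT}/(2\alpha)$ with high probability. We describe the algorithms with real arithmetic.

**Modular lower bounds:** Order a set $X^*$ and weight each element by its gain over its predecessors. These weights sum to $g(X^*)$ and bound $g$ from below on subsets of $X^*$. Hence, for a random set $X$,

$$\Pr[j\in X]\ge \tfrac12\ \text{ for all } j\in X^*\quad\Longrightarrow\quad \mathbb E\,g(X)\ge \tfrac12 g(X^*).\tag{1}$$

**Cut systems:** A *cut system* is a finite preordered set of points, some pinned to 0 and some to 1, together with a set of *items*. An item is a pair $v=(v^-,v^+)$ of points with $v^-\le v^+$. A *cut* is a nondecreasing 0/1 function $z$ on the points that respects the pins. It *selects* $v$ if $z(v^+)-z(v^-)=1$.

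**Lemma 1.** *Suppose a cut exists, and discard the items that no cut selects. Put $v\prec w$ if $v^+\le w^-$. This is a strict partial order, and a set of items is selected together by some cut if and only if it is an antichain.*

*Proof.* Transitivity follows from $w^-\le w^+$, and irreflexivity from selectability. If $v\prec w$ and $z$ selects $v$, then $z(w^-)=1$, so $z$ does not select $w$. Given an antichain $R$, take the upward closure of the points pinned to 1 and the points $v^+$ with $v\in R$. By selectability and incomparability, it contains no point pinned to 0 and no $v^-$ with $v\in R$. Its indicator is the required cut. ∎

Minimum $s$-$t$ cuts with positive capacities form a cut system (Picard & Queyranne, 1980). Fix a maximum flow, pin $s$ to 0 and $t$ to 1, and put $b\le a$ for each residual arc $(a,b)$. The items are the arcs that carry flow.

Stable matchings in a bipartite market with strict preferences also form one. They correspond to the closed sets of rotations. A stable pair is present exactly when the rotation creating it has been applied and the rotation removing it has not (Gusfield & Irving, 1989). Two pinned points stand in for missing rotations.

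**Branching trees:** A *branching tree* is a rooted tree with AND and OR nodes, in which each leaf carries at most one element of $V$. The root is active. An active AND node activates all its children. An active OR node activates at most one child, with prescribed probabilities and independently of all other choices. The *output* $X$ is the set of elements on active leaves. We write $\pi_\nu$ for the probability that $\nu$ is active, and we count a node as being below itself.

The next bound is standard in tree rounding (see, e.g., Li, Xu & Zhang, 2024).

**Lemma 2.** *In a branching tree of depth at most $H$, mark some nodes, none an ancestor of another. Let $C_\nu$ count the active marked nodes below $\nu$. Suppose $\mu_\nu=\mathbb E[C_\nu\mid\nu\text{ active}]\le\mu$ for all $\nu$, where $\mu,H\ge1$. Then $\Pr[C_{\rm root}\ge 6\mu Ht]\le 2e^{-t}$.*

*Proof.* Treat the marked nodes as leaves, and put $\lambda=1/(6\mu H)$. We claim that at height $i$,
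$$\mathbb E[e^{\lambda C_\nu}\mid\nu\text{ active}]\le 1+2(1+1/H)^i\lambda\mu_\nu .$$
This holds at leaves, and passes through OR nodes by linearity. At an AND node, independence gives the bound $e^s$ with $s=2(1+1/H)^{i-1}\lambda\mu_\nu\le 1/H$, and $e^s\le 1+s(1+1/H)$. The bound at the root is at most 2, so Markov's inequality finishes the proof. ∎

## 3. Upper Bounds from Branching Trees

The usual modular upper bound on $g$ takes all gains in one context. We give each node of a tree its own context. Independently for each node $\nu$, let $Z_\nu$ be a sample of the output of the subtree rooted at $\nu$. Let $R_\nu$ be the union of the samples at the proper ancestors of $\nu$, and define
$$\beta_\nu=g(Z_\nu\mid R_\nu).$$

**Lemma 3.** *Consider a branching tree of depth at most $H$.*

*(a) The elements on any set $F$ of leaves have value at most $\sum\beta_\nu$, where the sum is over the nodes $\nu$ with a leaf of $F$ below them.*

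*(b) $\sum_\nu\pi_\nu\,\mathbb E\beta_\nu\le (H+1)\,\mathbb E\,g(X)$.*

*Proof.* (a) Let $F_\nu$ be the set of elements on the leaves of $F$ below $\nu$. For a leaf $\nu\in F$ we have $g(F_\nu\mid R_\nu)=\beta_\nu$. For an internal node,
$$g(F_\nu\mid R_\nu)\le \beta_\nu+g(F_\nu\mid R_\nu\cup Z_\nu)\le\beta_\nu+\sum_{\nu'\text{ child of }\nu}g(F_{\nu'}\mid R_{\nu'}).$$
Apply this recursively from the root, omitting subtrees with no leaf of $F$.

(b) Let $X_\nu$ and $O_\nu$ be the sets of elements on the active leaves below $\nu$ and not below $\nu$, respectively. Adding the sets $X_\nu$ of one depth in turn gives $g(X)\ge\sum_\nu g(X_\nu\mid O_\nu)$, where the sum is over that depth.

Condition on $\nu$ being active. Then $X_\nu$ is independent of $O_\nu$. Moreover, $O_\nu$ is a union of independent samples, one for each child of an AND ancestor that lies off the path to $\nu$. The sample $Z$ at an AND ancestor is a union of independent samples for all its children. So we can couple the sets to have $X_\nu=Z_\nu$ and $O_\nu\subseteq R_\nu$. Thus $\mathbb E\,g(X_\nu\mid O_\nu)\ge\pi_\nu\mathbb E\beta_\nu$ unconditionally. Now sum over the depths. ∎

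**Lemma 4.** *Let $|V|\le n$, and let $X^*$ satisfy $g(j)\le g(X^*)$ for all $j\in V$. Let $Q\subseteq[0,n]^d$ be an explicit polytope containing an unknown point $x^*$. Suppose that for every $x\in Q$ we can sample a branching tree with at most $S$ nodes and depth at most $H$, together with affine functions $h_\nu$ with coefficients in $[-1,1]$, such that:*

*(A) $h_\nu(x)\le K\pi_\nu$ for every node $\nu$.*

*(B) There is a random set $F$ of leaves that carries each $j\in X^*$ with probability at least $1/2$. Given the tree, $F$ has a leaf below $\nu$ with probability at most $h_\nu(x^*)$.*

*Then we can sample $\mathrm{poly}(n,d,S)$ such trees whose outputs have average expected value at least $g(X^*)/(4K(H+1))$.*

*Proof.* In round $t$, sample a tree for the current point $x_t$, its output $X_t$, and the numbers $\beta_\nu$. Put $U_t=\sum_\nu\beta_\nu h_\nu$. Lemma 3(a), (B) and (1) give $\mathbb E\,U_t(x^*)\ge g(X^*)/2$. Lemma 3(b) and (A) give $\mathbb E\,U_t(x_t)\le K(H+1)\,\mathbb E\,g(X_t)$.

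The diameter of $Q$ is at most $\Delta=n\sqrt d$, and $\|\nabla U_t\|\le G=Sn\sqrt d\max_jg(j)$. For $T$ rounds, let $x_{t+1}$ be the projection onto $Q$ of $x_t+\frac{\Delta}{G\sqrt T}\nabla U_t$. The regret bound for online gradient ascent (Zinkevich, 2003) gives, for every realization,
$$\frac1T\sum_{t=1}^T\big(U_t(x^*)-U_t(x_t)\big)\le \frac{\Delta G}{\sqrt T}.$$
With $T=(4Sn^2d)^2$ this is at most $g(X^*)/4$. Taking expectations proves the lemma. ∎

## 4. SubMax over Antichains and Minimum Cuts

**Theorem 5.** *SubMax over the antichains of an $n$-element partial order has a randomized polynomial-time $O(\log^4n)$-approximation. The same holds over minimum $s$-$t$ cuts and over stable matchings.*

We first show that a polylogarithmic factor is necessary.

### 4.1 Hardness

**Theorem 6.** *Fix $\epsilon>0$. Unless NP has randomized quasi-polynomial algorithms, SubMax has no quasi-polynomial $O(\log^{1-\epsilon}n)$-approximation over antichains, minimum cuts or TU systems, even for coverage functions.*

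*Proof.* Under this assumption, group Steiner tree on trees has no quasi-polynomial $\log^{2-\epsilon'}N$-approximation for any fixed $\epsilon'>0$, where $N$ is the input size (Halperin & Krauthgamer, 2003). By guessing the optimum and rounding, we may assume integer costs and an optimum of at most $2N$, at the loss of a constant factor. Let $r=1+1/\log N$, and use budgets in $\{0,1,r,r^2,\dots\}$.

For a rooted tree $T$ and a budget $b$, we define an AND/OR tree $\Phi(T,b)$. If $T$ is one edge, $\Phi(T,b)$ is a leaf, which carries that edge if its cost is at most $b$. Otherwise split $T$ at a vertex into a subtree $T_1$ containing the root and a subtree $T_2$ rooted at that vertex, each with at most two thirds of the edges. Let $a$ be the cost of the path from the root to that vertex, and let $T_1'$ be $T_1$ with this path made free. Set
$$\Phi(T,b)=\Phi(T_1,b)\ \vee\bigvee_{a+b_1+b_2\le rb}\big(\Phi(T_1',b_1)\wedge\Phi(T_2,b_2)\big).$$

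An *outcome* is the set of leaves reached by choosing one child at each OR node. By induction, every rooted subtree of cost at most $b$ is carried by an outcome. Conversely, the edges of any outcome lie in a rooted subtree of cost $r^{O(\log N)}b=O(b)$. Only $O(\log^2N)$ budgets occur, so $\Phi$ has size $n=N^{O(\log\log N)}$.

Read OR as series composition and AND as parallel composition. This gives a partial order whose maximal antichains are the outcomes. It also gives a series-parallel digraph. Take its capacities from a unit flow that splits evenly at parallel compositions. Its minimum cuts are then the outcomes, and they are described by the TU system $x_{ab}=z_b-z_a$, $z_s=0$, $z_t=1$.

Let $g$ count newly covered groups. Then $O(\alpha\log N)$ calls to an $\alpha$-approximation cover all groups at $O(\alpha\log N)$ times the optimal cost. For $\alpha=O(\log^{1-\epsilon}n)$ this is a contradiction. ∎

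### 4.2 Decomposing a Partial Order

A fractional antichain can be represented by intervals in $[0,1]$ that respect the order. One random threshold would round it, but would correlate all the items. The next lemma lets different groups of items choose their thresholds independently. Each group that is rarely active is enclosed between two nearby *pivots*, and these give a linear bound on whether an antichain meets the group.

**Lemma 7.** *Let each of the $n$ items $v$ of a partial order have an interval $[p_v^-,p_v^+]\subseteq[0,1]$ of length $\ell_v\ge\eta>0$, with $p_v^+\le p_{v'}^-$ whenever $v\prec v'$. For $0<\delta\le1/6$, put*
$$L=\lceil\log_2(1/(\delta\eta))\rceil,\qquad K=96L^2\delta^{-2}\ln(2n/\delta).$$
*In time $\mathrm{poly}(n,L,1/\delta)$ we can sample a branching tree of depth at most $2L$ with the following properties.*

*(a) The active leaves always carry distinct, pairwise incomparable items.*

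*(b) Each item $v$ appears in the tree with probability at least $1-\delta$. If it appears, it has $m_v\le2/\delta$ leaves. They have equal activation probabilities, whose sum lies in $[(1-3\delta)\ell_v,\ell_v]$.*

*(c) Every other node $\nu$ either has $\pi_\nu\ge1/K$, or has pivots $w,w'$ such that $w\preceq v\preceq w'$ for all items $v$ below $\nu$, and $p^+_{w'}-p^-_w\le K\pi_\nu$.*

*Proof.* Put $\gamma=\delta/(4L)$, $\Lambda=\ln(2n/\delta)$, $K_0=\Lambda/\gamma^2=K/6$ and $j_0=\lceil\log_2K_0\rceil$.

**Pivots.** Give each item $w$ an independent exponential variable $\xi_w$ of mean 1. For $j_0\le j<L$, let $b_j=2^{-j}/\gamma^2$ and define
$$\phi_j^-(v)=\max_{w\preceq v}\,(p_w^-+b_j\xi_w),\qquad \phi_j^+(v)=\min_{w\succeq v}\,(p_w^+-b_j\xi_w).$$
Both functions are nondecreasing along the order. Their optimizers are the *lower* and *upper pivots* of $v$ at scale $j$. Let $\lambda_j(v)$ be the list of the pivots of $v$ at scales $j_0,\dots,j$. This list is empty if $j<j_0$.

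Say that $v$ *survives* if all $\xi_w\le\Lambda$ and, at every scale $j$, each of its pivots beats every other candidate by at least $\gamma b_j$. Given the other variables, a candidate $w$ wins when $\xi_w$ exceeds some threshold. Given that it wins, it exceeds this threshold by less than $\gamma$ with probability at most $\gamma$, by memorylessness. So $v$ fails to survive with probability at most $ne^{-\Lambda}+2L\gamma=\delta$. We keep only the survivors.

**Shifted intervals.** Since $b_j\Lambda\le1$, we have $\phi_j^-\in[0,2]$ and $\phi_j^+\in[-1,1]$. Define
$$s(v)=\gamma\sum_{j_0\le j<L}\big(1+\phi_j^-(v)+\phi_j^+(v)\big)\in[0,\delta],$$
$$I_v=\big[(1-\delta)p_v^-+s(v),\ (1-\delta)p_v^++s(v)\big)\subseteq[0,1).$$
If $v\prec v'$, then $I_{v'}$ lies to the right of $I_v$, at distance at least $s(v')-s(v)\ge0$.

Suppose also that their upper pivots differ at scale $i$. The upper pivot of $v'$ is then a losing candidate for $v$, so $\phi_i^+(v')\ge\phi_i^+(v)+\gamma b_i$. Hence $s(v')-s(v)\ge\gamma^2b_i=2^{-i}$. The same holds if their lower pivots differ, because $v'$ survives. Therefore, for comparable $v$ and $v'$,

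$$I_v,\ I_{v'}\text{ meet the same half-open dyadic interval of length }2^{-j}\ \Longrightarrow\ \lambda_j(v)=\lambda_j(v').\tag{2}$$

**The tree.** Let $j(v)\le L$ be the least integer with $2^{-j(v)}\le\delta\ell_v$. Make a leaf $(J,v)$ for each dyadic interval $J\subseteq I_v$ of length $2^{-j(v)}$. Write $J_j$ for the dyadic interval of length $2^{-j}$ containing $J$. For $j=0,\dots,j(v)-1$, the path to this leaf passes through an OR node named $(J_j,\lambda_j(v))$ and then an AND node named $(J_{j+1},\lambda_j(v))$. Nodes of the same kind and name are identified.

Each OR node picks one half of its interval uniformly, and activates the corresponding child if it exists. If nothing survives, the tree is one empty leaf. In all other cases, the activation probability of a node is the length of its interval.

**Verification.** Take two different leaves with equal or comparable items. Their intervals are disjoint, so they lie in different halves of some dyadic interval. By (2), the leaves descend from different children of one OR node. This proves (a).

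The leaves of $v$ cover $I_v$ except for at most $2\delta\ell_v$ of its length, and each has length greater than $\delta\ell_v/2$. This proves (b).

For (c), the two nodes on a path with index $j<j_0$ have $\pi_\nu\ge2^{-j_0}\ge1/K$. For $j\ge j_0$, use the pivots $w,w'$ of scale $j$ in the node's name, and let $v$ be an item below the node. Since $v$ is itself a candidate, $p^+_{w'}\le p_v^++b_j\Lambda$ and $p_w^-\ge p_v^--b_j\Lambda$. Since $j<j(v)$, we have $\ell_v<2^{-j}/\delta$. So
$$p^+_{w'}-p_w^-\le 3K_02^{-j}\le K\pi_\nu.\qquad\blacksquare$$

### 4.3 The Approximation Algorithm

*Proof of Theorem 5.* By Lemma 1 it suffices to treat antichains. Let $Q$ be the polytope of all interval systems in $[0,1]$ that respect the order, with length zero allowed. An optimal antichain $X^*$ gives a point $x^*\in Q$: set $p_v^+=1$ if $v\succeq a$ for some $a\in X^*$, set $p_v^-=1$ if $v\succ a$ for some $a\in X^*$, and set all other coordinates to 0. A linear extension gives a point $x^\circ\in Q$ with all lengths $1/n$.

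Given $x\in Q$, apply Lemma 7 to $\tilde x=(x+x^\circ)/2$ with $\delta=1/6$ and $\eta=1/(2n)$. Define $h_\nu$ to be $(p_v^+-p_v^-)/m_v$ at a leaf of $v$, to be $p^+_{w'}-p^-_w$ at a node with pivots, and to be 1 elsewhere. These functions are nonnegative on $Q$, so $h_\nu(x)\le2h_\nu(\tilde x)\le2K\pi_\nu$. This is (A).

For (B), let $F$ contain one uniformly random leaf of each item of $X^*$ that appears. If an item of $X^*$ lies between pivots $w$ and $w'$, then $p^+_{w'}-p_w^-=1$ at $x^*$. The other cases are immediate. Lemma 4 now gives the factor $O(KL)=O(\log^4n)$, and every output is an antichain. ∎

## 5. SubMax under Totally Unimodular Constraints

**Theorem 8.** *Let $A$ be a TU matrix with $n$ rows and columns in total, let $b$ be integral, and let $\mathcal C=\{X:A1_X\le b\}$ be nonempty. SubMax over $\mathcal C$ has a randomized $O(\log^{20}n)$-approximation running in time $n^{O(\log^2n)}$.*

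We have not optimized the exponent. The proof writes an optimal solution as a sum of circuits, and describes circuits recursively along Seymour's decomposition. Lemma 7 rounds the cographic pieces. Each use of it can add flow that the relaxation did not pay for, so we must round all uses of a heavily used piece together. The standard facts on TU matrices used below can be found in Schrijver (1986).

### 5.1 Reduction to Circulations

Find $X_0\in\mathcal C$ containing every index of a zero column of $A$, and disregard those columns. Form a TU matrix $M$ with the following columns and capacities $u$:

- $A_j$ for $j\notin X_0$, and $-A_j$ for $j\in X_0$, each with capacity 1;
- for each row $i$, its unit vector with capacity $n$, and the negative of that vector with capacity $\min\{n,(b-A1_{X_0})_i\}$.

A *circulation* is a vector $y\ge0$ with $My=0$. It is *feasible* if it is integral and $y\le u$. The members of $\mathcal C$ are obtained from $X_0$ by flipping the elements used by a feasible circulation.

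Delete the columns that no feasible circulation uses, and call the remaining set $E$. Now $u\ge1$. Let $g$ ignore all columns outside $V\setminus X_0$. Let $y^*$ be a feasible circulation whose support has maximum value, and let $X^*$ be the part of that support in $V\setminus X_0$. Since $\mathrm{OPT}\le g(X_0)+g(X^*)$, it suffices to approximate $g(X^*)$.

The vector $y^*$ is a sum of *directed circuits*, that is, 0/1 circulations whose supports are minimally dependent. We fix at most $n$ of these that together cover $X^*$.

**Lemma 9.** *Let $\Gamma$ be a positive integer and $X\subseteq E$. If some real circulation satisfies $1_X\le y\le\Gamma u$, then in time $\mathrm{poly}(n,\Gamma)$ we can find a feasible circulation of value at least $g(X)/\Gamma$.*

*Proof.* Total unimodularity lets us find such a $y$ that is integral. By the integer decomposition theorem of Baum and Trotter, $y$ is a sum of $\Gamma$ feasible circulations. Their supports cover $X$, and $g$ is subadditive. ∎

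### 5.2 Seymour's Decomposition

Seymour's (1980) theorem, in the tree form of Dinitz and Kortsarz (2014), writes a regular matroid in polynomial time as 1-, 2- and 3-sums of basic matroids arranged on a tree. Keeping the shared elements again gives a regular matroid, since this amounts to duplicating them before summing. The kernel of a TU representation of a regular matroid is unique up to the signs of coordinates.

We therefore obtain a TU matrix with columns $a_f$, $f\in\hat E\supseteq E$, whose restriction to $E$ has the same kernel as $M$. We also obtain a tree $\mathcal T$ and a set $E_t\subseteq\hat E$ for each node $t$, with the following properties.

- **(D1)** Each element of $E$ lies in one $E_t$. Every other element lies in exactly two, at adjacent nodes. The set shared along a tree edge is empty, one element, or a three-element circuit. Its span is the intersection of the spans of the two sides.
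- **(D2)** Each $E_t$ is *graphic*, is *cographic*, or has rank at most 5. In the first two cases, $E_t$ is the edge set of a connected digraph. Its kernel consists, respectively, of the signed circulations or of the potential differences $z(\text{head})-z(\text{tail})$.

For each $e\in E$, attach a new leaf to the node containing $e$, with shared set $\{e\}$. For a subtree $B$, let $E(B)$ be the set of elements whose leaves lie in $B$. Put $\sigma(B,y)=\sum_{e\in E(B)}y_ea_e$.

**Lemma 10.** *Let $y$ be a directed circuit, and let $B$ be one side of a tree edge with shared set $W$. Then $\sigma(B,y)$ is $0$ or $\pm a_f$ for some $f\in W$.*

*Proof.* This is clear for the new edges. For any other edge, suppose $\sigma=\sigma(B,y)\ne0$. The edge splits the support of $y$ into independent sets $F_1,F_2$ whose spans meet exactly in the line through $\sigma$. By (D1), this line lies in the span of $W$.

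We claim that the line contains some $a_f$ with $f\in W$. Only the case $|W|=3$ needs proof. For some $i$, the span of $F_i$ meets the plane of $W$ in just this line, so $W$ has rank one after contracting $F_i$. In a binary matroid, a circuit remains a disjoint union of circuits after contraction. As $|W|=3$, some $f\in W$ becomes a loop, which proves the claim.

Thus $\sigma=\lambda a_f$, and $F_1\cup\{f\}$ is a circuit with coefficients $1,\dots,1,-\lambda$. Total unimodularity forces $\lambda=\pm1$. ∎

**Regions:** We divide $\mathcal T$ recursively into subtrees called *regions*, each with at most two boundary edges. A region $B$ with more than one node gets a *center* $t$, which is not one of the new leaves. The *children* of $B$ are the components of $B-t$.

If $B$ has at most one boundary edge, $t$ is a centroid. Otherwise we choose $t$ on the path between the two boundary edges, so that each child meeting this path has at most $|B|/2$ nodes. Sizes halve every two steps, so each node lies in at most $D=O(\log n)$ regions.

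A child is *ordinary* if its only boundary edge leads to $t$, and *special* otherwise. An edge at $t$ is *outer* if it does not lead to an ordinary child. There are at most two special children and at most two outer edges.

By Lemma 10, applied to the components of $\mathcal T-B$, the vector $\sigma(B,y)$ of a directed circuit lies in an explicit set $\Sigma(B)$ of at most 49 vectors.

### 5.3 The Linear Relaxation

A *task* is a pair $\tau=(B,\sigma)$, where $B$ is a region with more than one node and $\sigma\in\Sigma(B)$, or a pair $(\{e\},a_e)$ with $e\in E$. It asks for a nonnegative combination of the columns in $E(B)$ equal to $\sigma$. For each task we define a tree $T_\tau$ with AND, OR and CUT nodes, whose root is called a *task node*. For $(\{e\},a_e)$, this tree is a leaf carrying $e$.

For any other task, let $t$ be the center of $B$. The task node is an OR over $O(1)$ *forms*. A form chooses at most one task with nonzero vector for each special child, and at most one signed shared element for each outer edge. If the vectors of the chosen signed elements sum to $\rho$, then the vectors of the chosen tasks must sum to $\sigma+\rho$. The form is an AND of the trees of its chosen tasks and a *core*.

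The core must produce the vector $-\rho$ from arcs. An *arc* is a signed element $\pm f$, shared with an ordinary child $B'$, such that $(B',\pm a_f)$ is a task. Each occurrence of an arc stands for a fresh copy of the tree of that task. There are three cases.

- **Rank at most 5.** The core is an OR, over the sets of at most six arcs with sum $-\rho$, of the AND of those arcs.
- **Graphic.** The sum of the vectors along a walk from $a$ to $b$ depends only on its ends. Call it $\omega(a,b)$. Let $P_0(a,b)$ be the OR of the arcs from $a$ to $b$, together with an empty leaf if $a=b$. Let $P_i(a,b)=\bigvee_c\big(P_{i-1}(a,c)\wedge P_{i-1}(c,b)\big)$. With $i=\lceil\log_2|\hat E|\rceil$, the core is the OR of $P_i(a,b)\wedge P_i(a',b')$ over all choices with $\omega(a,b)+\omega(a',b')=-\rho$.
- **Cographic.** The core is a CUT node, which has a cut system whose points include the vertices of the digraph. Pin the ends of each chosen outer element so that its potential difference equals its sign. Force the two ends of every other element shared along an outer edge to be equal. For each remaining element $f=(a,b)$, add a point $c_f\le a,b$. The items $(c_f,b)$ and $(c_f,a)$ represent $+f$ and $-f$. Those that are arcs are the children of the node, and the others have their ends forced to be equal. The arcs selected by any cut then sum to $-\rho$.

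Every node now has a *demand* vector, such as $\sigma$, $-\rho$ or $\omega(a,b)$. An OR node has the same demand as each child. The demand of an AND node is the sum over its children, and that of a CUT node is the sum over the children selected by any cut.

A *derivation* starts at a root. It takes one child of each OR node, all children of each AND node, and the children selected by one specified cut at each CUT node.

**Lemma 11.** *Every directed circuit $y$ has a derivation in some $T_{(B,0)}$ that carries its support and contains at most one task node for each region.*

*Proof.* Start at the smallest region containing the support. Every smaller region $B'$ that meets the support has $\sigma(B',y)\neq0$, by minimal dependence. For such a region we use the task $(B',\sigma(B',y))$.

At a center $t$, Lemma 10 assigns a signed shared element, or nothing, to each component of $\mathcal T-t$. Any linear dependency among these elements lifts to one on the support of $y$. So they form a signed circuit of $E_t$, or there are none. The elements on outer edges and the tasks of the special children specify a form. The remaining elements are arcs with sum $-\rho$.

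In the three cases above, a signed circuit has at most six elements, is a directed cycle, or is the difference vector of a 0/1 potential $z$. In the second case, deleting the outer elements leaves at most two walks. In the third, set $z(c_f)=\min\{z(a),z(b)\}$. In each case the core can choose exactly the required arcs. ∎

The forest of all trees $T_{(B,0)}$ has $S=n^{O(\log^2n)}$ nodes. Give each node $\nu$ a weight $x_\nu\ge0$, and give each CUT node a potential $z_\nu$. Define the polytope $Q$ by the following constraints.

1. The weight of an OR node is the sum of its children's weights. Each child of an AND node has the weight of that node.
2. The potential $z_\nu$ is nondecreasing, takes values in $[0,x_\nu]$, and equals $0$ or $x_\nu$ at points pinned to 0 or 1, respectively. The child for item $v$ has weight $z_\nu(v^+)-z_\nu(v^-)$.
3. The roots have total weight at most $n$. The leaves carrying $e$ have total weight $Y_e\le u_e$.
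4. For each node $\nu$ and region $B$, the task nodes of $B$ below $\nu$ have total weight at most $x_\nu$.

Summing the derivations of our fixed circuits gives an integral point $x^*\in Q$. While some node has maximum weight over $Q$ strictly between 0 and 1, add the constraint that its weight is 0. This preserves $x^*$. By averaging maximizers, we then find $x^\circ\in Q$ in which each weight is at least $1/S$, unless it vanishes on all of $Q$.

### 5.4 Rounding

Given $x\in Q$, we work with $\tilde x=(x+x^\circ)/2$. For a task $\tau$, add up the weights and potentials over all copies of $T_\tau$ in the forest. This linear operation gives the *aggregate* solution on $T_\tau$, which satisfies constraints 1, 2 and 4.

We ignore nodes of aggregate weight zero, and force the ends of an ignored item to be equal. These equalities hold for the aggregate of every point of $Q$. Each remaining item is selected by some threshold cut of the potential, so Lemma 1 applies.

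Let $N_\tau$ be the aggregate weight of the root of $T_\tau$, and put $\bar N_\tau=\max\{1,N_\tau\}$. If $N_\tau>0$, let $d_\tau\in\mathbb R^{E(B)}_{\ge0}$ be the vector of aggregate leaf weights divided by $N_\tau$. Each potential is a nonnegative combination of its threshold cuts. So induction on demands shows that $Y$ is a circulation and that $d_\tau$ solves the task $\tau$. Constraints 3 and 4 give

$$N_\tau d_\tau\le Y,\qquad \bar N_\tau d_\tau\le u.\tag{3}$$

Call $\tau=(B,\sigma)$ a *source* if $\sigma=0$ or $N_\tau>1$. We build a branching tree whose root is an AND node. For each source, and each of its forms of aggregate weight $N$, the root has $\lceil N\rceil$ copies of that form as children. Each copy is expanded recursively, using the aggregate weights $x_\nu$ and potentials $z_\nu$ of its source:

- A task node whose task is a source becomes an empty leaf, called a *stub*.
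- Otherwise, leaves and AND nodes are kept, and an OR node $\nu$ chooses its child $\nu'$ with probability $x_{\nu'}/x_\nu$.
- A CUT node $\nu$ is replaced by a *gadget*, which is a fresh tree from Lemma 7 for the intervals $[z_\nu(v^-),z_\nu(v^+)]/x_\nu$. Each leaf of an item $v$ is replaced by an expansion of the child for $v$.

There is one exception, for a CUT node that is the core of one of the $\lceil N\rceil$ top copies. In copy $i\in\{0,\dots,\lceil N\rceil-1\}$ we use only the items of weight at most 1 with $i\le z_\nu(v^-)<i+1$. Their intervals are given by $(z_\nu-i)/2$. We call this gadget *window $i$*.

All gadgets use $\delta=1/(6D)$ and $\eta=1/(4nS)$. Hence $L=O(\log^3n)$ and $K=O(\log^9n)$. A root-to-leaf path meets at most $D$ gadgets. The branching tree has depth $H=O(\log^4n)$ and size $n^{O(\log^2n)}$.

### 5.5 Analysis of the Bound

*Proof of Theorem 8.* We first verify the hypotheses of Lemma 4, and then show that Lemma 9 applies to the output.

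**The affine functions.** Use $h=1$ at the root, at its children, and at the roots of windows. Next we assign multipliers $\theta$. A window starts with $\theta=1$, and every other child of a top copy starts with $\theta=1/\lceil N\rceil$. Multipliers are inherited downward, except that they are divided by $m_v$ at a gadget leaf of item $v$.

At any remaining copy of a node $\nu$, use $h=\theta x_\nu$. Inside a gadget for $\nu$, use $h=\theta\,(z_\nu(w'^+)-z_\nu(w^-))$ at a node with pivots $w,w'$. At the other internal nodes of the gadget, use the function of its root. Here the aggregate weights and potentials are regarded as linear functions on $Q$. All these functions are nonnegative on $Q$.

**Condition (A).** Evaluate at $\tilde x$, and consider the ratio of $\theta x_\nu$ to the activation probability of the copy. It starts at no more than 1, and AND and OR nodes preserve it. By Lemma 7(b), passing through a gadget multiplies it by at most $(1-3\delta)^{-1}$. At the leaves of a window it is at most $2(1-3\delta)^{-1}$. So it never exceeds $2(1-3\delta)^{-D}\le4$. Lemma 7(c) then gives $h(\tilde x)\le4K\pi$ at every node, and therefore $h(x)\le8K\pi$.

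**Condition (B).** Split the derivations forming $x^*$ into *parts* at their source task nodes. Embed each part below a uniformly random top copy of its form, except that each item of a top CUT core goes to its own window. In every gadget, send a selected item to a uniformly random one of its leaves, and abandon it if it does not appear. Let $F$ be the set of element leaves reached.

A part containing $\nu$ reaches a given copy of $\nu$ with probability at most $\theta$. It goes below a node with pivots $w,w'$ only if its cut selects an item between them, and then that cut has $z(w'^+)-z(w^-)=1$. A union bound over the parts gives the required bound $h(x^*)$.

An element of $X^*$ has capacity 1, so its own task is not a source. Choose a part containing it. Every item on the path to it within this part has a task that is not a source. Such an item has weight at most 1, so it is not excluded from the windows. The element is therefore lost with probability at most $D\delta=1/6$.

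Lemma 4 now yields outputs $X$ of average expected value $g(X^*)/O(KH)$.

**Completing an output to a circulation.** Working upward, we assign to each active copy a nonnegative vector that meets its demand. An element leaf or stub with task $\tau$ gets $d_\tau$. An AND or OR node outside the gadgets gets the sum over its active children.

At a gadget, Lemmas 1 and 7(a) extend the active items to a cut. We add the vectors of the active items, and add $d_\tau$ for each further item selected by the cut, where $\tau$ is its task. We call these further terms *fillers*. In window $i$ we take the cut of Lemma 1 and also give value 1 to all points with $z_\nu\ge i+1$. This cut still selects the active items. Its 1-points have $z_\nu\ge i$, and its 0-points have $z_\nu<i+1$.

Let $y'\ge1_X$ be the vector at the root. A source $\tau$ with $\sigma\ne0$ has $c_\tau\le N_\tau+O(1)=O(N_\tau)$ top copies. Summing over these sources, put
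$$y=y'+\Big(c\,Y-\sum_\tau c_\tau d_\tau\Big).$$
Each element lies in the regions of only $O(D)$ tasks. By (3), some $c=O(D)$ makes the bracket nonnegative. The demands cancel, so $y$ is a circulation with $1_X\le y\le y'+O(D)u$.

**Bounding the congestion.** Let $C_\tau$ count the active copies of task nodes of $\tau$. Given that a copy of a node is active, the expected count below it is at most 1, by constraint 4 and Lemma 7(b), provided no window lies below it. For a gadget node, or a top copy containing a window, the expected count is at most 6. Indeed, at most six items lead to the region of $\tau$, and each is activated at most once.

At the root, only $O(D)$ forms contribute. Outside windows, a form of weight $N$ contributes at most $\lceil N\rceil\min\{1,N_\tau/N\}\le2\bar N_\tau$. All its windows together contribute at most 6, because each item lies in only one window. By Lemma 2, with probability $1-n^{-c'}$ for any fixed $c'$,
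$$C_\tau=O(DH\log n)\,\bar N_\tau\quad\text{for every task }\tau.$$

The fillers with task $\tau$ obey the same bound. An active gadget that is not a window belongs to an active task node, in the parent region, whose task is not a source. There are $O(DH\log n)$ such nodes, and each adds $O(1)$ fillers with task $\tau$. Window $i$ selects an item $v$ only if $z_\nu(v^-)-1<i\le z_\nu(v^+)$. For an item with task $\tau$, this holds for at most $N_\tau+2$ values of $i$.

Thus $y'$ is a sum of vectors $d_\tau$, each used $O(DH\log n)\bar N_\tau$ times. By (3), $y\le\Gamma u$ with $\Gamma=O(D^2H\log n)=O(\log^7n)$. Since $g(X)\le n\,g(X^*)$ always, the failure event costs a negligible part of the expected value.

Apply Lemma 9 to every output for which it is applicable, and return the best of the resulting sets and $X_0$. The approximation factor is $O(KH\Gamma)=O(\log^{20}n)$. ∎

## 6. Robust-SubMax

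A cardinality constraint is TU, so the hardness result of Krause et al. (2008) forces us to relax feasibility. We use their truncation argument, in the form given by Anari et al. (2019).

**Theorem 12.** *Let $\mathcal C$ be any family in Theorem 5 or Theorem 8, let $\alpha$ be the corresponding factor, and let $0<\epsilon<1$. With $\mathrm{poly}(n,k,1/\epsilon)$ calls to that algorithm we can find, with high probability, $O(\alpha\log(2k/\epsilon))$ members of $\mathcal C$ whose union $U$ satisfies*
$$\min_i g_i(U)\ge(1-\epsilon)\max_{X\in\mathcal C}\min_i g_i(X).$$

*Proof.* A positive optimum lies in $[g_i(j),n\,g_i(j)]$ for some $i$ and $j$. By enumeration we may therefore assume a target $c$ with $(1-\epsilon/2)\mathrm{OPT}\le c\le\mathrm{OPT}$. The function $G=\sum_i\min\{g_i,c\}$ is monotone submodular, and some feasible set attains $kc$.

Starting from $U=\emptyset$, repeatedly add an approximate maximizer of $G(\cdot\mid U)$ over $\mathcal C$. With high probability, each round multiplies the deficit $kc-G(U)$ by at most $1-1/(2\alpha)$. After $\lceil 2\alpha\ln(2k/\epsilon)\rceil$ rounds the deficit is at most $\epsilon c/2$. Hence $g_i(U)\ge(1-\epsilon/2)c$ for every $i$. ∎

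## 7. Conclusions

Total unimodularity alone is enough to approximate monotone submodular maximization within a polylogarithmic factor, and to give bi-criteria guarantees for its robust version. For minimum cuts, stable matchings and antichains, the algorithm runs in polynomial time. It remains open to achieve polynomial time for every TU system, and to close the gap between $\log^{1-\epsilon}n$ and $\log^4n$ for antichains.

Adding arbitrary budgets, as in the Robust-SCSK problem of Iyer (2019), meets a known barrier. Densest $k$-subgraph maximizes a modular function under the TU constraints $x_{ab}\le x_a,x_b$ and one cardinality budget. A polylogarithmic bi-criteria extension of Theorem 8 to budgets would therefore give a polylogarithmic approximation for that problem.
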